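# Multitask Finetuning with a Label Cost Independent of the Model Class

Claude

*Autonomous unpublished manuscript*

## Abstract

Multitask finetuning prepares a pretrained model for a new few-shot task by training it on labeled auxiliary tasks. Xu et al. (2024) bound the resulting target error, but the numbers of tasks and labels they require grow with the complexity of the model class. We show that unlabeled contrastive data can bear this entire cost. In their model with $K$ latent classes, $O(K\log K)$ tasks and $\tilde O(K/\epsilon^2)$ labels give target excess loss $\epsilon/\nu+\kappa$, where $\nu$ and $\kappa$ are their diversity and consistency parameters. These counts depend on neither the model class nor the representation dimension. The result holds for every Lipschitz loss and needs no realizability, identifiability or spectral gap. Lower bounds show that both counts are optimal up to logarithms. For the linear loss, the numbers of labels and of pretraining samples are optimal up to constants.

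## 1 Introduction

Foundation models are useful because unlabeled data are plentiful and labels are scarce. A theory of finetuning should therefore say how much of the cost of learning a large model can be paid without labels.

Xu et al. (2024) study finetuning on $M$ auxiliary tasks with $m$ labels each, followed by adaptation to a target task whose classes may be new. Their main theorem (Theorem 3.2 of that paper) requires $M$ and $Mm$ to dominate the Rademacher complexity of the models with small pretraining loss. This set of models can be as large as the whole class $\Phi$.

In this paper, we remove the model class from both requirements. We use the pretraining data to replace the loss by a *surrogate*. The surrogate has almost the same mean as the original loss on the latent classes, but its Rademacher complexity is that of a model with about $K$ parameters. Finetuning still ranges over all of $\Phi$ and returns a member of $\Phi$, so the guarantee for new target classes is retained.

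The table gives worst-case orders of magnitude for accuracy $\epsilon$. Here $p=\log|\Phi|$, and the norms, the loss and the confidence are fixed.

| | Tasks $M$ | Labels $Mm$ | Unlabeled triples $N$ |
|---|---|---|---|
| Xu et al. (2024) | $p/\epsilon^2$ | $p/\epsilon^2$ | no condition |
| This paper, Lipschitz loss | $K\log K$ | $K\log^5(K/\epsilon)/\epsilon^2$ | $\tilde O(K^4p/\epsilon^4)$ |
| This paper, power-series loss | $K\log K$ | $K/\epsilon^2$ | $p/\epsilon^4$ |
| Lower bound | $K$ | $K/\epsilon^2$ | $p/\epsilon^4$, unless $Mm\gtrsim p/\epsilon^2$ |

We make three contributions. For *pretraining*, we construct the surrogate (Theorem 3.1). For *finetuning*, we show that it estimates the loss of all models simultaneously, which bounds the target error (Theorem 3.2). For *optimality*, we prove lower bounds against every algorithm that outputs a model in $\Phi$ (Theorem 3.4).

### 1.1 Related Work

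Bounds for multitask representation learning pay for the representation class with labeled data (Maurer et al., 2016; Tripuraneni et al., 2020). This remains true of later results on optimistic rates (Watkins et al., 2023), very small tasks (Aliakbarpour et al., 2024) and sharp rates for shared subspaces (Cai et al., 2026). Restricting the class by an unlabeled loss, as Xu et al. do, follows Balcan and Blum (2010) and Garg and Liang (2020). We change the loss and leave the class intact.

Several works save labels by using paired views. Balcan and Blum (2010) learn from one label under conditional independence, in the realizable binary case. Kakade and Foster (2007), Lee et al. (2021), Tosh et al. (2021) and HaoChen et al. (2021) analyze a linear head on frozen features, under redundancy, rank or spectral conditions. Steinhardt and Liang (2016) estimate risks from three views under a rank condition.

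The result closest in form to ours is that of Ge et al. (2023), who also charge the model class to unlabeled data only. They need a well-specified likelihood and an "informative" condition, under which the unlabeled distribution determines the labeled one up to a head. In our setting $\Phi$ is arbitrary, and the unlabeled distribution need not reveal which models are good.

## 2 Background: Contrastive Pretraining and Multitask Finetuning

We use the latent class model of Arora et al. (2019) with uniform class probabilities and binary tasks, as in the main theorem of Xu et al. We write $Pf$ for the mean of $f$ under $P$.

**Pretraining Data.** There are $K\ge2$ latent classes. Class $y$ has an arbitrary unknown distribution $D_y$ on $\mathcal X$, and $D=\frac1K\sum_yD_y$. The pretraining data are $N$ independent triples $(x,x^+,x^-)$. Each is generated by drawing a hidden uniform class $y$ and then, independently, $x,x^+\sim D_y$ and $x^-\sim D$.

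**Supervised Tasks.** A model is a map $\phi:\mathcal X\to\mathbb R^d$. For a head $w$, put $\ell_{\phi,w}(x)=\ell(\langle w,\phi(x)\rangle)$. The loss on a task $\mathcal T=\{y,y'\}$ is
$$\mathcal L(\mathcal T,\phi)=\min_{\|w\|\le B}\tfrac12\big(D_y\ell_{\phi,w}+D_{y'}\ell_{\phi,-w}\big).$$
Let $\zeta$ be uniform on pairs of distinct classes, and let $\mathcal L(\phi)=\mathbb E_{\mathcal T\sim\zeta}\mathcal L(\mathcal T,\phi)$.

**Multitask Finetuning.** Independently of pretraining, $M$ tasks are drawn i.i.d. from $\zeta$. Task $\mathcal T_i$ supplies $m$ independent examples $(x^i_j,y^i_j)$, with $y^i_j$ uniform in $\mathcal T_i$ and $x^i_j\sim D_{y^i_j}$. Let $s^i_j=\pm1$ indicate which of the task's two classes occurs. Xu et al. minimize
$$\frac1M\sum_{i=1}^M\min_{\|w\|\le B}\frac1m\sum_{j=1}^m\ell_{\phi,s^i_jw}(x^i_j).\tag{1}$$

## 3 Theoretical Analysis: Label Cost of Multitask Finetuning

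We first state the assumptions, then define surrogates, and then give the results. The letter $c$ denotes positive absolute constants that may change between occurrences.

**Learning Models.** We need only part of the regularity assumed by Xu et al.

**Assumption 1 (Regularity).** All $\phi\in\Phi$ satisfy $\|\phi(x)\|_2\le R$, heads satisfy $\|w\|_2\le B$, and $\ell$ is $L$-Lipschitz on $[-BR,BR]$. We write $\Lambda=LBR$.

**Diversity and Consistency.** Let $\phi^*_\zeta$ minimize $\mathcal L(\cdot)$, and let $\phi^*$ minimize the loss on the target task $\mathcal T_0$. Following Xu et al., $\nu$-diversity and $\kappa$-consistency mean that for all $\phi\in\Phi$ and all admissible targets,
$$|\mathcal L(\mathcal T_0,\phi)-\mathcal L(\mathcal T_0,\phi^*_\zeta)|\le\frac{\mathcal L(\phi)-\mathcal L(\phi^*_\zeta)}{\nu},\qquad \mathcal L(\mathcal T_0,\phi^*_\zeta)-\mathcal L(\mathcal T_0,\phi^*)\le\kappa.$$
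Hence the target excess loss satisfies
$$\mathcal E(\phi):=\mathcal L(\mathcal T_0,\phi)-\mathcal L(\mathcal T_0,\phi^*)\le\tfrac1\nu\big[\mathcal L(\phi)-\mathcal L(\phi^*_\zeta)\big]+\kappa.\tag{2}$$

The theorem of Xu et al. considers a model $\phi'$ whose objective (1) is below $\epsilon_1$. It asserts that, with probability $1-\delta$,
$$\mathcal E(\phi')\le\tfrac1\nu\big[3\epsilon_1-\mathcal L(\phi^*_\zeta)\big]+\kappa,\tag{3}$$
provided that $n\gtrsim\mathcal R_n(\Phi')/\epsilon_1+\log(2/\delta)/\epsilon_1^2$ for both $n=M$ and $n=Mm$. Here $\mathcal R_n$ is the unnormalized Rademacher complexity, and $\Phi'$ consists of the models whose empirical pretraining loss is at most that of $\phi'$.

**Surrogate Losses.** Our analysis rests on the following notion.

**Definition 1 (Surrogate).** A family of functions $\tilde\ell_{\phi,w}:\mathcal X\to\mathbb R$ is an $(A,\epsilon')$-surrogate if it has three properties.

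- **(S1)** For every $\phi$, $\ \frac1K\sum_y\sup_w|D_y\tilde\ell_{\phi,w}-D_y\ell_{\phi,w}|\le\epsilon'$.
- **(S2)** For all $\phi,w,x$, $\ |\tilde\ell_{\phi,w}(x)-\ell(0)|\le A$.
- **(S3)** For all points $x_1,\dots,x_n$ and all partitions of $[n]$ into groups $I_1,\dots,I_G$, with independent uniform signs $\sigma_j$,
$$\mathbb E_\sigma\sup_\phi\sum_{g=1}^G\sup_w\Big|\sum_{j\in I_g}\sigma_j\big(\tilde\ell_{\phi,w}(x_j)-\ell(0)\big)\Big|\le A\sqrt{(K+G)n}.$$

A surrogate gives two finetuning objectives. The *per-task objective* is (1) with $\tilde\ell$ in place of $\ell$. It uses only the signs $s^i_j$. The *pooled objective* shares examples between tasks that have a class in common:
$$\binom K2^{-1}\sum_{y<y'}\min_{\|w\|\le B}\tfrac12\big(\hat D_y\tilde\ell_{\phi,w}+\hat D_{y'}\tilde\ell_{\phi,-w}\big).\tag{4}$$
Here $\hat D_y$ is the empirical distribution of the first $\lceil Mm/(4K)\rceil$ examples of class $y$. It is arbitrary if there are fewer.

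**Key Results.** The first theorem uses no labels.

**Theorem 3.1 (Pretraining).** *Suppose Assumption 1 holds and $\Phi$ is finite. Let $0<\epsilon\le\Lambda$, $0<\delta<1$ and $u=\log(eK\Lambda/\epsilon)$. In each case below, a procedure using only the pretraining triples returns an $(A,\epsilon/2)$-surrogate with probability at least $1-\delta/2$.*

*(a) For every Lipschitz loss, $A=c\Lambda u^{5/2}$, provided that*
$$N\ge c\,(Ku\Lambda/\epsilon)^4\log(2|\Phi|/\delta).$$

*(b) If $\ell(t)=\sum_{k\ge0}\gamma_kt^k$ on $[-BR,BR]$ and $\Lambda_*:=\sum_{k\ge1}|\gamma_k|(BR)^k\in(0,\infty)$, then $A=c\Lambda_*$, provided that*
$$N\ge c\,(\Lambda_*/\epsilon)^4\log(2|\Phi|/\delta).$$

Case (b) covers the linear, squared and exponential losses, and the logistic loss when $BR<\pi$. The next theorem is our main result.

**Theorem 3.2 (Multitask Finetuning).** *Under the conditions of Theorem 3.1, suppose $\Phi$ has $\nu$-diversity and $\kappa$-consistency. Let $\tilde{\mathcal L}$ be either*

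*(i) the pooled objective, with $M\ge8K\log(4K/\delta)$ and $Mm\ge c(A/\epsilon)^2\big(K+\log\frac1\delta\big)$; or*

*(ii) the per-task objective, with $M\ge c(A/\epsilon)^2\big(K^2+\log\frac1\delta\big)$ and $m\ge c(A/\epsilon)^2$.*

*Then, with probability at least $1-\delta$, we have $\sup_{\phi\in\Phi}|\tilde{\mathcal L}(\phi)-\mathcal L(\phi)|\le\epsilon$. On this event, for every $\phi'\in\Phi$ and every admissible target,*
$$\mathcal E(\phi')\le\tfrac1\nu\big[\tilde{\mathcal L}(\phi')+\epsilon-\mathcal L(\phi^*_\zeta)\big]+\kappa,$$
*and every minimizer of $\tilde{\mathcal L}$ satisfies $\mathcal E(\phi')\le2\epsilon/\nu+\kappa$.*

With $\epsilon\le2\epsilon_1$, every model with $\tilde{\mathcal L}(\phi')\le\epsilon_1$ satisfies (3), and the conditions on $M$ and $m$ no longer involve $\Phi$. In (i), the number of tasks is also independent of the accuracy. The bound for minimizers applies even when no model has small loss. Such uniform estimation is impossible with (1) itself, because $\Phi$ may be able to memorize $Mm$ points.

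**Remark 3.1 (Cost of the heads).** As printed, the theorem of Xu et al. omits the cost of fitting one head per task. Take $K=2$, $B=R=d=1$ and the hinge loss, and let the target be the only auxiliary task. Let $\Phi$ contain a perfect $\pm1$ classifier and the constant $1$, so that $\nu=1$ and $\kappa=0$. For $m=1$ and every $M$, the constant model has objective (1) equal to $0$ and target excess loss $1$. Our conditions include the cost of the heads, through the term $G$ in (S3).

Infinite classes change only the pretraining requirement. Let $\mathcal R_n(\Phi)=\mathbb E\sup_\phi\sum_{j\le n}\langle\sigma_j,\phi(x_j)\rangle$, with $x_j\sim D$ and $\sigma_j$ uniform on $\{\pm1\}^d$. We assume that such suprema are measurable.

**Corollary 3.3 (Infinite Classes).** *Let $\Phi$ be arbitrary, and suppose $N_0$ further triples are available, where*
$$N_0\ge c\big(LB\,\mathcal R_{N_0}(\Phi)/\epsilon+(\Lambda/\epsilon)^2\log(1/\delta)\big).$$
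*Replace $\log|\Phi|$ by $N_0d\log(c\Lambda/\epsilon)$ in the condition on $N$. Then the conclusions of Theorem 3.2 hold with $2\epsilon$ and $2\delta$ in place of $\epsilon$ and $\delta$.*

### 3.1 Case Study: Optimality for the Linear Loss

Take $B=R=d=1$ and $\ell(t)=1-t$, which is the hinge loss on $[-1,1]$. Then $\Lambda=\Lambda_*=1$.

**Theorem 3.4 (Lower Bounds).** *Let $K$ be a multiple of $4$, let $\nu\in(0,1]$, and fix $M,m,N\ge1$. In each case below there are a class $\Phi$ and a family of instances with $\nu$-diversity and $\kappa=0$ such that every algorithm returning $\phi'\in\Phi$ has, on some instance,*
$$\Pr\big[\mathcal E(\phi')\ge\min\{1,c\rho/\nu\}\big]\ge1/6.$$

*(a) $|\Phi|=2^{K/4}$ and $\rho=\min\{1,\sqrt{K/(Mm)}\}$. If $M\le K/32$, one may take $\rho=1$. Both statements hold even if the law of the triples is known.*

*(b) $|\Phi|=2^p$ for any given integer $p\ge32$, and $\rho=\min\{1,\sqrt{p/(Mm)},(p/N)^{1/4}\}$.*

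Consider the goal $\mathcal E(\phi')\le\epsilon/\nu$, with $\epsilon/\nu$ below a small constant. By (a), no amount of pretraining avoids $M=\Omega(K)$ and $Mm=\Omega(K/\epsilon^2)$. By (b), an algorithm using $o(p/\epsilon^2)$ labels needs $N=\Omega(p/\epsilon^4)$. Theorems 3.1(b) and 3.2(i) attain the bounds on $Mm$ and $N$ simultaneously.

### 3.2 Constructing the Surrogate

Positive pairs give the identity $\mathbb E\,f(x)f'(x^+)=\frac1K\sum_yD_yf\,D_yf'$. They do not determine the class means of a function, but they show when two functions have nearly the same class means. Any loss function can therefore be exchanged for a simpler one with those means. For Lipschitz losses we do this in four steps.

1. Split the loss into levels. Level $k$ has size about $2^{-k/2}$ and depends on $2^k$ bits of $w$ and of $\phi(x)$.
2. At each level, fit a $K$-class model to the pair correlations of the resulting functions.
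3. Use this model to draw $\tilde O(K)$ landmark inputs.
4. Replace all functions that agree on the landmarks by one representative plus a clipped correction, and average over the landmarks.

Several ideas come from earlier work. The bits use Grothendieck's identity, and the levels follow multilevel Monte Carlo (Giles, 2008). The operator behind the correction is related to regularized canonical correlation analysis (Kakade and Foster, 2007). Sampling after a change of density is the method used to embed subspaces of $L_1$ (Talagrand, 1990), and Tosh et al. (2021) use landmarks to define contrastive features.

## 4 Conclusions

In the latent class model, contrastive data can pay for the whole complexity of the model class. The remaining cost of multitask finetuning is about $1/\epsilon^2$ labels per latent class, and this cost is unavoidable. Whether an efficient method achieves the same guarantee remains open.

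# Appendix

Appendix A states the limitations. Appendix B proves the upper bounds, and Appendix C proves the lower bounds.

## A Limitation

The results are statistical, and the construction is not computationally efficient. They use a modified objective and require access to the pretraining triples. They save labels when $K$ is small relative to the complexity of $\Phi$. We do not claim that the factor $K^4$ in Theorem 3.1(a), the logarithmic factors, or the conditions in Theorem 3.2(ii) are optimal.

## B Deferred Proofs

Adding a constant to the loss shifts all objectives equally, so we assume $\ell(0)=0$ throughout this appendix.

### B.1 Preliminaries

**Standard Inequalities.** We use symmetrization, the inequalities of Hoeffding and McDiarmid, and Massart's bound
$$\mathbb E\max_{a\in\mathcal A}\langle\sigma,a\rangle\le\max_{a\in\mathcal A}\|a\|_2\sqrt{2\log|\mathcal A|}.$$

Let $\hat P$ be the empirical law of $N$ independent draws from $P$. Let $\mathcal H_\omega$ be a class of at most $n_0$ functions into $[-1,1]$, indexed by an independent random element $\omega$. With probability $1-\delta'$,
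$$\mathbb E_\omega\max_{h\in\mathcal H_\omega}|\hat Ph-Ph|\le2\sqrt{\log(2n_0/\delta')/N}.\tag{5}$$
Indeed, the left side has mean at most $\sqrt{2\log(2n_0)/N}$ and bounded differences $2/N$.

**Reduction to Finite Sets.** To prove Theorem 3.1, round $w$ and $\phi(x)$ to finite subsets of their balls, so finely that the loss changes by at most $\epsilon/4$. It suffices to build an $(A,\epsilon/4)$-surrogate for the rounded problem and assign to each $(\phi,w)$ the function built for its rounding.

Identify inputs on which all rounded models agree. Then $\mathcal X$ and the set of heads are finite. Their sizes will not enter any bound. In B.1–B.3 we also rescale to $B=R=1$, so that $\ell$ is $\Lambda$-Lipschitz and $\Lambda_*=\sum_{k\ge1}|\gamma_k|$.

**Random Bits.** For $w,z$ in a Euclidean unit ball, define the unit vectors
$$\bar w=(w,\sqrt{1-\|w\|^2},0),\qquad\bar z=(z,0,\sqrt{1-\|z\|^2}).$$
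For independent standard Gaussian vectors $Z_i$, let $a_i(w)=\operatorname{sign}\langle Z_i,\bar w\rangle$ and $b_i(z)=\operatorname{sign}\langle Z_i,\bar z\rangle$. Grothendieck's identity states that the i.i.d. signs $\chi_i=a_i(w)b_i(z)$ satisfy
$$\sin\big(\tfrac\pi2\mathbb E\chi_i\big)=\langle w,z\rangle.\tag{6}$$

**Fitting a Latent Class Model.** Let $\mathcal F$ be a finite class of functions $\mathcal X\to[-1,1]$. We view $v\in\mathbb R^{\mathcal F}$ as the function $\sum_fv_ff$, and identify $f$ with the basis vector $\mathbf e_f$. The norm $\|v\|_1$ always refers to coefficients. Put
$$\beta=\max_{f,f'\in\mathcal F}\Big|\frac1N\sum_{i=1}^Nf(x_i)f'(x_i^+)-\frac1K\sum_yD_yf\,D_yf'\Big|.$$

Choose distributions $Q_1,\dots,Q_K$ that minimize this expression when substituted for $D_1,\dots,D_K$. They exist by compactness and depend only on the positive pairs. The matrices $\frac1K\sum_yD_yf\,D_yf'$ and $\frac1K\sum_yQ_yf\,Q_yf'$ differ by at most $2\beta$ in each entry. Thus, for all $v\in\mathbb R^{\mathcal F}$,
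$$\frac1K\sum_y(D_yv)^2\le\frac1K\sum_y(Q_yv)^2+2\beta\|v\|_1^2.\tag{7}$$

### B.2 Pretraining with Power-Series Losses

**Proof of Theorem 3.1(b).** Draw $k\ge1$ with probability $|\gamma_k|/\Lambda_*$. Independently, draw an odd $j$ with probability $(\pi/2)^j/(j!\sinh(\pi/2))$. Set
$$a(w)=\operatorname{sign}(\gamma_k)(-1)^{(j-1)/2}\prod_{i\le j}a_i(w^{\otimes k}),\qquad b(z)=\prod_{i\le j}b_i(z^{\otimes k}).$$
Let $\omega$ denote all this randomness, and let $A_0=\sinh(\pi/2)\Lambda_*$. By (6) and the sine series,
$$\ell(\langle w,z\rangle)=A_0\,\mathbb E_\omega[a(w)b(z)].$$

Fix $\omega$ and fit $Q$ to $\mathcal F=\{b\circ\phi:\phi\in\Phi\}$. Let $\mathcal B\subset\mathbb R^K$ be the symmetric convex hull of the vectors $(Q_yf)_y$, $f\in\mathcal F$. It is the unit ball of a norm on its span. Choose a maximal $\mathcal F_0\subseteq\mathcal F$ whose vectors are pairwise more than $1/2$ apart in this norm. A volume comparison gives $|\mathcal F_0|\le5^K$.

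Let $\mathcal B_0$ be the symmetric convex hull of the chosen vectors. Maximality gives $\mathcal B\subseteq\mathcal B_0+\frac12\mathcal B$, and iteration gives $\mathcal B\subseteq2\mathcal B_0$. So each $f$ has a vector $Tf$ supported on $\mathcal F_0$ with $\|Tf\|_1\le2$ and $Q_y(Tf-f)=0$ for all $y$. By (7),
$$\frac1K\sum_y|D_y(Tf-f)|\le\sqrt{18\beta}.$$

Define $\tilde\ell_{\phi,w}=A_0\mathbb E_\omega[a(w)\,T(b\circ\phi)]$. The left side of (S1) is at most $A_0\sqrt{18\,\mathbb E_\omega\beta}$. By (5) with $n_0=|\Phi|^2$ and the condition on $N$, this is at most $\epsilon/4$ with probability $1-\delta/2$. Property (S2) holds with $2A_0$. By convexity and Massart's bound, the left side of (S3) is at most
$$2A_0\,\mathbb E_\omega\mathbb E_\sigma\max_{f\in\mathcal F_0}\sum_g\Big|\sum_{j\in I_g}\sigma_jf(x_j)\Big|\le2A_0\sqrt{2n\log(5^K2^G)}.\qquad\blacksquare$$

### B.3 Pretraining with Lipschitz Losses

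For a general loss we cannot rely on such a product formula, so we first prove two lemmas. Fix $\mathcal F$, its fitted model $Q$, and $0<\lambda\le1/e$. Put
$$U=\log(1/\lambda),\qquad J=1+\lfloor\log_2(1+1/\lambda)\rfloor,\qquad S=6KJ\le24KU.$$
The first lemma approximately reproduces the class means of $f$ from its value at one random point.

**Lemma B.1 (Reproducing Class Means).** *There is a finitely supported random pair $(\tilde x,t)\in\mathcal X\times\mathbb R^{\mathcal F}$, with law depending only on $\mathcal F,Q,\lambda$, such that $Tf:=\mathbb E[f(\tilde x)\,t]$ satisfies, for all $x\in\mathcal X$ and $f\in\mathcal F$,*
$$\mathbb E\,t(x)^2+\|Tf\|_1^2+\frac1{\lambda K}\sum_y\big(Q_y(Tf-f)\big)^2\le S.\tag{8}$$

**Proof.** For each of the finitely many pairs $(x,f)$, the left side is convex in the law of $(\tilde x,t)$. By the minimax theorem for finitely many convex functions, it suffices to achieve average value at most $5.5KJ<S$ under any given distribution on $(x,f)$. This average depends only on the marginals, which we call $P$ and $\pi$.

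Let $\Delta=\operatorname{diag}(\sqrt{\pi_f})$ and $\theta(x)=\Delta\,(f(x))_{f\in\mathcal F}$. Then $\|\theta(x)\|_2\le1$. For any vector $a$, we have $(\Delta a)(x)=a^\top\theta(x)$ and $\|\Delta a\|_1\le\|a\|_2$. Define
$$q=\tfrac12P+\tfrac1{2K}\sum_yQ_y,\quad\Sigma=\mathbb E_q\theta\theta^\top,\quad H=\Sigma+\lambda I,\quad\mu_y=\mathbb E_{Q_y}\theta,\quad\Gamma=\tfrac1K\sum_y\mu_y\mu_y^\top.$$
The matrix $\Gamma$ has rank at most $K$, and $\Gamma\preceq2\Sigma$ by Jensen's inequality.

The eigenvalues of $H$ lie in $[\lambda,1+\lambda]$. For $0\le j<J$, let $E_j$ be its spectral projection for $[2^j\lambda,2^{j+1}\lambda)$, so that $\sum_jE_j=I$. Let $\Pi_j$ project orthogonally onto the span of $E_j\mu_1,\dots,E_j\mu_K$, and let $\Pi=\sum_j\Pi_j$. Then $\Pi$ is an orthogonal projection of rank at most $KJ$, and $\Pi\mu_y=\mu_y$. Eigenvalues within one block differ by a factor of at most $2$, so
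$$\|H^{1/2}\Pi H^{-1/2}\|_F^2=\sum_j\|H^{1/2}\Pi_jH^{-1/2}\|_F^2\le2KJ.$$

Take $\tilde x\sim q$ and $t=\Delta\Pi H^{-1}\theta(\tilde x)$. We bound the averages of the three terms in (8).

First, $P\le2q$ and $\Sigma\preceq H$ give
$$\mathbb E_{x\sim P}\mathbb E\,t(x)^2\le2\|\Sigma^{1/2}\Pi H^{-1}\Sigma^{1/2}\|_F^2\le2\|H^{1/2}\Pi H^{-1/2}\|_F^2\le4KJ.$$

Second, $\sqrt{\pi_f}\,Tf=\Delta\Pi H^{-1}\Sigma\mathbf e_f$, so
$$\sum_f\pi_f\|Tf\|_1^2\le\|\Pi H^{-1}\Sigma\|_F^2\le KJ.$$

Third, $\Pi\mu_y=\mu_y$ gives
$$\sqrt{\pi_f}\,Q_y(Tf-f)=\mu_y^\top(H^{-1}\Sigma-I)\mathbf e_f=-\lambda\mu_y^\top H^{-1}\mathbf e_f.$$
The last term therefore averages to
$$\lambda\operatorname{tr}(H^{-1}\Gamma H^{-1})\le2\lambda K\|H^{-1}\Sigma H^{-1}\|_{\rm op}\le K/2,$$
because $s/(s+\lambda)^2\le1/(4\lambda)$ for $s\ge0$. The three bounds sum to at most $5.5KJ$. $\blacksquare$

By (8), $\|Tf-f\|_1\le2\sqrt S$. Combining (7) and (8) gives
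$$\max_{y,f}|D_y(Tf-f)|\le\sqrt{KS(\lambda+8\beta)}.\tag{9}$$

Let $\xi=(\tilde x_s,t_s)_{s\le S}$ consist of $S$ independent copies of $(\tilde x,t)$. The points $\tilde x_s$ are the *landmarks*. Define
$$T_\xi f=\frac1S\sum_sf(\tilde x_s)t_s,\qquad V_\xi(x)=\frac1S\Big(\sum_st_s(x)^2\Big)^{1/2},\qquad W_\xi=2+\sqrt{2U}(V_\xi+2),$$
$$O_{\xi,f}=\{x:|T_\xi f(x)-Tf(x)|>W_\xi(x)\}.$$
Let $\hat D^-$ be the empirical law of the negatives $x_i^-$, and put
$$\beta'=\mathbb E_\xi\max_f|\hat D^-(O_{\xi,f})-D(O_{\xi,f})|.$$

**Lemma B.2 (Landmark Compression).** *The pretraining data determine functions $g_{\xi,f}$ such that:*

1. *$g_{\xi,f}$ depends on $f$ only through $f(\tilde x_1),\dots,f(\tilde x_S)$;*
2. *$|g_{\xi,f}|\le1+W_\xi$, and $\mathbb E_\xi(1+W_\xi(x))^2\le cU$ for every $x$;*
3. *$|\mathbb E_\xi D_yg_{\xi,f}-D_yf|\le c\sqrt{KS(\lambda+\beta+\beta')}$ for all $y$ and $f$.*

**Proof.** Among the members of $\mathcal F$ that agree with $f$ on the landmarks, let $f^\circ$ minimize $\hat D^-(O_{\xi,f^\circ})$, breaking ties by a fixed order. Set
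$$g_{\xi,f}=f^\circ+\operatorname{clip}_{W_\xi}(T_\xi f^\circ-Tf^\circ),$$
where $\operatorname{clip}_W$ truncates pointwise to $[-W,W]$. Claim 1 is immediate. Claim 2 follows from $\mathbb EV_\xi(x)^2\le1$, which holds by (8).

For claim 3, we first show that for fixed $x$ and $f$,
$$\Pr_\xi(x\in O_{\xi,f})\le4\lambda.\tag{10}$$
Let $\xi'$ be an independent copy of $\xi$. The variable $T_{\xi'}f(x)$ has mean $Tf(x)$ and variance at most $1$. So, with probability at least $1/2$, both $|T_{\xi'}f(x)-Tf(x)|\le2$ and $V_{\xi'}(x)\le2$. If also $x\in O_{\xi,f}$, then
$$|T_\xi f(x)-T_{\xi'}f(x)|>\sqrt{2U}\big(V_\xi(x)+V_{\xi'}(x)\big).$$
The difference on the left is a sum of $S$ independent symmetric terms, and the vector of these terms has Euclidean norm at most $V_\xi(x)+V_{\xi'}(x)$. Hoeffding's inequality, conditional on their absolute values, bounds the probability of this event by $2e^{-U}=2\lambda$. This proves (10).

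By the choice of $f^\circ$ and (10),
$$\mathbb E_\xi D(O_{\xi,f^\circ})\le\mathbb E_\xi D(O_{\xi,f})+2\beta'\le4\lambda+2\beta'.$$
Since $T_\xi f^\circ=T_\xi f$, we can write
$$g_{\xi,f}=T_\xi f+(f^\circ-Tf^\circ)-e,$$
where $e$ is the amount removed by clipping. It vanishes outside $O_{\xi,f^\circ}$, and $|e|\le|T_\xi f^\circ|+|Tf^\circ|\le\sqrt S(V_\xi+1)$. Cauchy–Schwarz and $D_y\le KD$ give
$$\mathbb E_\xi D_y|e|\le2\sqrt{KS(4\lambda+2\beta')}.$$
Finally, $\mathbb E_\xi T_\xi f=Tf$, and (9) applies to both $f$ and $f^\circ$. This proves claim 3. $\blacksquare$

**Proof of Theorem 3.1(a).** Set $\lambda=(\epsilon/(c_0K\Lambda))^4$, where $c_0\ge2$ is an absolute constant chosen at the end. Until then, the constants $c$ do not depend on $c_0$.

*Splitting the loss.* Let $h(s)=\ell(\sin(\pi s/2))$. This function is $2\Lambda$-Lipschitz, $h(0)=0$, and $\ell(\langle w,z\rangle)=h(\mathbb E\chi_1)$ by (6). Let $\omega=(Z_i)_i$. Let $\bar\chi_k$ be the average of $\chi_1,\dots,\chi_{2^k}$, with $\bar\chi_{-1}=0$. For $0\le k\le k_0:=\lceil\log_2(1/\lambda)\rceil$, define
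$$r_k=2\Lambda\sqrt{2U}\,2^{-k/2},\qquad h_k(w,z)=\operatorname{clip}_{r_k}\big(h(\bar\chi_k)-h(\bar\chi_{k-1})\big).$$

There is no clipping at $k=0$. For $k\ge1$, the difference $\bar\chi_k-\bar\chi_{k-1}$ has mean zero and is an average of $2^k$ independent signs. By Hoeffding's inequality, clipping occurs with probability at most $2\lambda$, and it changes the value by at most $2\Lambda$. Also $\mathbb E|\bar\chi_{k_0}-\mathbb E\chi_1|\le\sqrt\lambda$. Telescoping gives
$$\Big|\ell(\langle w,z\rangle)-\sum_{k\le k_0}\mathbb E_\omega h_k(w,z)\Big|\le2\Lambda(\sqrt\lambda+2k_0\lambda)\le c\Lambda\sqrt\lambda.\tag{11}$$

*The surrogate.* For each $(k,\omega)$, let $\mathcal F_{k,\omega}$ consist of the functions $f_{\phi,w}(x)=h_k(w,\phi(x))/r_k$. A head enters only through $2^k$ bits, so $|\mathcal F_{k,\omega}|\le2^{2^k}|\Phi|$. Apply Lemma B.2 separately to each of these classes, and define
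$$\tilde\ell_{\phi,w}=\sum_{k\le k_0}r_k\,\mathbb E_\omega\mathbb E_\xi\,g_{\xi,f_{\phi,w}}.$$

*Property (S2).* Claim 2 and $\sum_kr_k\le c\Lambda\sqrt U$ give $|\tilde\ell_{\phi,w}|\le c\Lambda U$.

*Property (S3).* By convexity, move the sum over $k$ and the expectations over $\omega,\xi$ outside the suprema. Fix $(k,\omega,\xi)$. By claim 1, $g_{\xi,f_{\phi,w}}$ is determined by the $2^k$ bits $a_i(w)$ and the $2^kS$ bits $b_i(\phi(\tilde x_s))$.

Let $\phi$ vary, together with one head and one sign for each group. The resulting vector of $n$ signed values has at most $2^{2^k(S+G)+G}$ possibilities. Each has squared norm at most $\sum_j(1+W_\xi(x_j))^2$. Massart's bound and claim 2 therefore bound the left side of (S3) by
$$c\sum_{k\le k_0}r_k\sqrt{2^k(S+G)}\sqrt{Un}\le c\Lambda U^{5/2}\sqrt{(K+G)n}.$$

*Property (S1).* At level $k$, apply (5) twice with $\delta'=2^{-k-3}\delta$. The first application is to the positive pairs and bounds $\mathbb E_\omega\beta$. For the second, condition on the positive pairs. This fixes the law of $(\omega,\xi)$, while the negatives remain i.i.d. from $D$, so (5) bounds $\mathbb E_\omega\beta'$. With probability at least $1-\delta/2$, every level then satisfies
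$$\mathbb E_\omega(\beta+\beta')\le c\sqrt{2^k\log(2|\Phi|/\delta)/N}.$$

Now use claim 3, Jensen's inequality, (11) and $\sum_k2^{-k/4}<\infty$. For all $y,\phi,w$,
$$|D_y\tilde\ell_{\phi,w}-D_y\ell_{\phi,w}|\le c\Lambda KU\Big[\sqrt\lambda+\Big(\frac{\log(2|\Phi|/\delta)}N\Big)^{1/4}\Big].$$
Since $U\lambda^{1/4}\le4/e$, the first term is at most $c\epsilon/c_0$. Choose $c_0$ to make it at most $\epsilon/8$. Then $U\le cu$, and the condition on $N$ makes the second term at most $\epsilon/8$. $\blacksquare$

### B.4 Multitask Finetuning

**Proof of Theorem 3.2.** Condition on pretraining data that yield an $(A,\epsilon/2)$-surrogate. Let $\bar{\mathcal L}(\mathcal T,\phi)$ and $\bar{\mathcal L}(\phi)$ be the population losses defined with $\tilde\ell$. A uniform class from a task drawn from $\zeta$ is uniform on $[K]$, so (S1) gives $|\bar{\mathcal L}(\phi)-\mathcal L(\phi)|\le\epsilon/2$. We show that $\sup_\phi|\tilde{\mathcal L}(\phi)-\bar{\mathcal L}(\phi)|\le\epsilon/2$ with probability at least $1-\delta/2$.

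*(i) Pooled objective.* Assign each task to its more frequent class, breaking ties by its first label. By symmetry, these classes are independent and uniform. A given class receives fewer than $M/(2K)$ tasks with probability at most $e^{-M/(8K)}$, by Chernoff's bound. Hence, with probability at least $1-\delta/4$, every class has at least $\lceil Mm/(4K)\rceil$ examples.

Condition on such labels. The $n=K\lceil Mm/(4K)\rceil$ retained inputs are independent, each with its class distribution. We have
$$\sup_\phi|\tilde{\mathcal L}(\phi)-\bar{\mathcal L}(\phi)|\le Y:=\sup_\phi\frac1K\sum_y\sup_w|(\hat D_y-D_y)\tilde\ell_{\phi,w}|.$$
Symmetrization and (S3) with $G=K$ give $\mathbb EY\le2A\sqrt{2K/n}$. By (S2), $Y$ has bounded differences $2A/n$. So, with probability at least $1-\delta/4$,
$$Y\le2A\sqrt{2K/n}+A\sqrt{2\log(4/\delta)/n}\le\epsilon/2.$$

*(ii) Per-task objective.* Condition on the tasks and symmetrize the $Mm$ independent examples. Split each task into two groups according to $s^i_j$, and apply (S3) with $G\le2M$. As in (i), with probability at least $1-\delta/4$,
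$$\sup_\phi\Big|\tilde{\mathcal L}(\phi)-\frac1M\sum_i\bar{\mathcal L}(\mathcal T_i,\phi)\Big|\le2A\sqrt{\frac{K+2M}{Mm}}+A\sqrt{\frac{2\log(4/\delta)}{Mm}}\le\frac\epsilon4.$$
Let $\hat\zeta$ be the empirical law of the tasks. The task average in this display differs from $\bar{\mathcal L}(\phi)$ by at most $A\|\hat\zeta-\zeta\|_1$. That norm has mean at most $K/\sqrt M$ and bounded differences $2/M$. The difference is therefore at most $\epsilon/4$ with probability at least $1-\delta/4$.

In both cases $\sup_\phi|\tilde{\mathcal L}(\phi)-\mathcal L(\phi)|\le\epsilon$. The first target bound follows from (2). The second follows because a minimizer satisfies $\tilde{\mathcal L}(\phi')\le\tilde{\mathcal L}(\phi^*_\zeta)\le\mathcal L(\phi^*_\zeta)+\epsilon$. $\blacksquare$

**Proof of Corollary 3.3.** Take one input from each extra triple, and let $\hat D$ be their empirical law. Partition the radius-$R$ ball into at most $(c\Lambda/\epsilon)^d$ cells of diameter at most $\epsilon/(4LB)$. Group together models whose outputs fall in the same cells on all $N_0$ inputs, and choose one representative $\phi^\circ$ per group. There are at most $(c\Lambda/\epsilon)^{N_0d}$ representatives.

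Maurer's (2016) contraction inequality states that composing a vector-valued class with a $1$-Lipschitz real function gives Rademacher complexity at most $\sqrt2$ times the $\mathcal R_n$ of that class. Apply it to the Euclidean norm and the class $\Phi-\Phi$. With symmetrization and McDiarmid's inequality, we get, with probability at least $1-\delta$,
$$\sup_{\phi,\phi'}(D-\hat D)\|\phi-\phi'\|_2\le\frac{4\sqrt2\,\mathcal R_{N_0}(\Phi)}{N_0}+R\sqrt{\frac{2\log(1/\delta)}{N_0}}\le\frac\epsilon{4LB}.$$

Apply Theorem 3.1 to the representatives, and give each $\phi$ the surrogate of $\phi^\circ$. Properties (S2) and (S3) are unchanged. The bound in (S1) grows by at most $LB\cdot D\|\phi-\phi^\circ\|_2\le\epsilon/2$. The proof of Theorem 3.2 now applies. $\blacksquare$

## C Linear Case Study

We prove Theorem 3.4 by the methods of Assouad and Fano. For $\ell(t)=1-t$ and $B=R=d=1$,
$$\mathcal L(\{y,y'\},\phi)=1-\tfrac12|D_y\phi-D_{y'}\phi|,\qquad\mathcal L(\phi)=1-\frac{\sum_{y,y'}|D_y\phi-D_{y'}\phi|}{2K(K-1)}.\tag{12}$$

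### C.1 Adding Target Tasks

Consider a finite family of instances indexed by $o$, and let $e_o(\phi)=\mathcal L(\phi)-\mathcal L(\phi^*_\zeta)$ in instance $o$. For each $o$, add two new inputs $x_{o,+}$ and $x_{o,-}$, and extend every model by
$$\phi(x_{o,\pm})=\pm\big(1-\min\{1,e_o(\phi)/\nu\}\big).$$
In instance $o$, let the two target classes be the point masses at these inputs. By (12),
$$\mathcal E(\phi)=\mathcal L(\mathcal T_0,\phi)=\min\{1,e_o(\phi)/\nu\}.$$
So $\nu$-diversity holds and $\kappa=0$. It remains to show that $e_o(\phi')\ge c\rho$ with probability at least $1/6$ when $o$ is uniform.

### C.2 Proof of Theorem 3.4(a)

**Construction.** Let $\vartheta=\rho/20$, and split the classes into $k=K/4$ blocks of four. Block $i$ has its own inputs $(i,z)$, with $z\in\{\pm1\}^2$. Put
$$P_v(z)=\tfrac14(1+\langle v,z\rangle),\qquad v_1=\tfrac13(\cos\vartheta,1),\qquad v_2=\tfrac13(\sin\vartheta,0).$$
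An instance is $o\in\{1,2\}^k$. If $o_i=1$, the classes of block $i$ are $P_{\pm v_1}$ and $P_{\pm v_2}$. If $o_i=2$, the two coordinates are swapped. The models are $\phi_{o'}(i,z)=z_{o'_i}$ for $o'\in\{1,2\}^k$.

When $o_i=1$, a positive pair in block $i$ has law
$$\tfrac1{16}\big(1+\tfrac12z^\top(v_1v_1^\top+v_2v_2^\top)z^+\big).$$
The matrix is symmetric with equal diagonal entries, so swapping coordinates preserves this law. Negatives are uniform. Thus the law of the triples does not depend on $o$.

**Loss of a Wrong Model.** The class means of $\phi_{o'}$ in block $i$ are $\pm\frac13\cos\vartheta,\pm\frac13\sin\vartheta$ if $o'_i=o_i$. Otherwise they are $\pm\frac13,0,0$. For $a,b\ge0$, the four distances between $\pm a$ and $\pm b$ sum to $4\max(a,b)$. With $h$ wrong blocks, the sum in (12) is therefore
$$\tfrac43\big[(k-h)^2(3\cos\vartheta+\sin\vartheta)+2h(k-h)(2+\cos\vartheta+\sin\vartheta)+3h^2\big].$$
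If $h\ge k/4$, this falls short of its value at $h=0$ by
$$\tfrac43\big[h^2\sin\vartheta-(1-\cos\vartheta)(3h^2+4h(k-h))\big]\ge\tfrac43h^2\big[\sin\vartheta-15(1-\cos\vartheta)\big]\ge\tfrac23h^2\vartheta,$$
using $\vartheta\le1/20$. In that case $e_o(\phi_{o'})\ge\vartheta/768$.

**Indistinguishability.** Flipping $o_i$ replaces each $P_v$ in block $i$ by $P_{v'}$, where $v'$ is $v$ with its coordinates swapped. We have
$$\mathrm{KL}(P_v\|P_{v'})\le\chi^2(P_v\|P_{v'})\le3\|v-v'\|_2^2\le\vartheta^2.$$
The law of the labels is unchanged, and block $i$ has $4Mm/K$ examples in expectation. For $\rho\le\sqrt{K/(Mm)}$, the two data laws therefore have KL divergence at most $1/100$, and total variation distance at most $1/4$.

If $M\le K/32$ and $\rho=1$, some task meets block $i$ with probability at most $8M/K\le1/4$. The same total variation bound follows.

In either case, the algorithm gets each block wrong with probability at least $3/8$. Hence $\mathbb Eh\ge3k/8$, which gives $\Pr(h\ge k/4)\ge1/6$. $\blacksquare$

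### C.3 Proof of Theorem 3.4(b)

Let $\vartheta=\rho/10$. Give half the classes the sign $s_y=1$ and the others $s_y=-1$. On $[p]\times\{\pm1\}$, for $o,o'\in\{\pm1\}^p$, define
$$D_y(i,z)=\frac{1+\vartheta s_yo_iz}{2p},\qquad\phi_{o'}(i,z)=o'_iz.$$
By (12), $\mathcal L(\phi_{o'})=1-\frac{K\vartheta}{2(K-1)p}|\langle o,o'\rangle|$. So the output $\phi_{o'}$ has $e_o(\phi_{o'})\ge\vartheta/4$ outside the event $F=\{|\langle o,o'\rangle|>p/2\}$.

Compare with the reference experiment in which $o$ is uniform and the data are generated with $\vartheta=0$. The density ratio is $1\pm\vartheta$ for a labeled example, $1+\vartheta^2o_io_{i^+}zz^+$ for a positive pair, and $1$ for a negative. Bounding each KL divergence by the $\chi^2$ divergence, the total is at most
$$Mm\vartheta^2+N\vartheta^4\le0.0101\,p.$$

In the reference experiment, $o'$ is independent of $o$. Hoeffding's inequality then bounds the probability of $F$ by $2e^{-p/8}\le e^{-p/10}$. By the data processing inequality, in the true experiment
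$$\Pr(F)\le\frac{0.0101\,p+\log2}{p/10}<\frac13,$$
since $p\ge32$. Thus $e_o(\phi')\ge\rho/40$ with probability at least $2/3$. $\blacksquare$
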